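# The Fisher kernel of any accurate hidden Markov model is nearly Bayes optimal for mixtures of short-memory stationary sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical guarantee for the Fisher kernel assumes that the generative model already contains the label as a latent variable. We show that for hidden Markov models this assumption can be replaced by accuracy on unlabeled data. Suppose that each sequence of length $n$ comes from one of arbitrarily many stationary sources whose memory fades exponentially on a time scale $\tau$, and that its label depends only on the source. Take any $r$-state hidden Markov model within $\ell^1$ distance $\varepsilon$ of the unlabeled distribution. Then a linear classifier in the $r^2$ Fisher scores of the transition at the middle position comes within $\mathrm{poly}(n,r)\,(\varepsilon+e^{-\sqrt{n/\tau}})^{\gamma}$ of the Bayes error, where $\gamma>0$ depends only on $\tau$ and the size of the alphabet $\Sigma$. For i.i.d. sources and even $n$, the bound is $\mathrm{poly}(n,r)\,|\Sigma|\sqrt\varepsilon$. No identifiability, separation or conditioning is assumed. We also bound the number of labels needed, and give examples showing that stationarity and short memory cannot be dropped.

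## 1 Introduction

A common way to classify sequences is to fit a generative model and pass its log-likelihood gradients to a linear classifier. Jaakkola and Haussler [8] introduced this method and gave its basic guarantee: if the label is a latent variable of the model, the gradients can reproduce the model's own decision rule. That guarantee leaves open why the method should help when the model's own rule is poor. A model fitted to unlabeled sequences has never seen the label, and models with entirely different hidden states can fit the same data.

Later theory has supplied further conditions. Tsuda et al. [15] give sufficient conditions for the posterior to be exactly realizable from the score, and derive learning curves. Semi-supervised guarantees for mixtures assume identifiable components [3], or pay for the Wasserstein distance between fitted and true components [5]. Closest in spirit are results on self-supervised features. Tosh, Krishnamurthy and Hsu [14] recover the topic posterior of half a document linearly, under a rank condition on landmark documents. Wei, Xie and Ma [16] recover hidden state posteriors from exact token probabilities, under a non-degeneracy condition.

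Here we prove that a good fit is enough, provided that the data are a mixture of stationary sources with short memory and the label depends only on the source. The fitted hidden Markov model (HMM) is arbitrary. The number of sources is unrestricted, and they may overlap or be unidentifiable. The model is fitted at the length at which it is used, the comparison is with the Bayes rule for the whole sequence, and the loss is polynomial for fixed memory and alphabet. We know of no earlier guarantee of this kind, even for i.i.d. sources.

## 2 Sources and labels

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. We regard distributions as vectors, and take all norms and distances in $\ell^1$. A *test* is a function $g$ with $|g|\le1$, and $g(F)=\sum_xg(x)F(x)$. By duality, the distance from $F$ to a subspace $V$ is the largest value of $g(F)$ over tests that annihilate $V$. The letters $C,c$ denote positive absolute constants that may change from line to line.

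A *source* $p$ is a stationary process on $\Sigma$. We write $p^t$ for the law of $t$ consecutive symbols and $p_A$ for the law on a set $A$ of positions. The source has *memory* $\tau\ge1$ if, for all adjacent finite intervals $A,B,D$, in this order and with $|B|=\ell$,

$$\|p_{AD}-p_A\otimes p_D\|\le\mu_\ell,\tag{1}$$

$$\|p_{ABD}-p_{AB}\,p_{D|B}\|\le\mu_\ell,\tag{2}$$

where $\mu_\ell=2e^{-\ell/\tau}$. Thus distant parts are nearly independent, whether or not the symbols between them are observed. Both conditions are symmetric under time reversal. For an i.i.d. source they hold with $\mu_\ell$ replaced by $0$.

A stationary HMM whose transition probabilities satisfy $T_{ij}\ge\kappa T_{i'j}$ for all $i,i',j$ has memory $\kappa^{-2}$, whatever its size and emissions. Indeed, with or without conditioning on the symbols in $B$, each step of its hidden chain contracts $\ell^1$ distances by $1-\kappa^2$ (see [2]).

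The data are generated by drawing a source $P_\theta$ at random and then, independently given $\theta$, a sequence $X\sim P_\theta^n$ and a label $S=\pm1$ with mean $\sigma_\theta$. We may assume that $\theta$ takes finitely many values, since by Carathéodory's theorem any such law of $(X,S)$ has a finite representation. Put

$$P=E_\theta P_\theta^n,\qquad M=E_\theta\,\sigma_\theta P_\theta^n.$$

The posterior mean of the label is $\eta=M/P$ (zero where $P=0$), and the Bayes rule is $\operatorname{sign}M$. The *excess error* of a classifier is its error minus the Bayes error. For any vector $v$, the rule $\operatorname{sign}v(x)$ has excess error

$$\sum_x|M(x)|\,\mathbf 1\{\operatorname{sign}v(x)\ne\operatorname{sign}M(x)\}\le\|M-v\|.\tag{3}$$

## 3 Fisher scores of a hidden Markov model

Let $Q$ be an HMM with hidden states $Z_t\in\{1,\dots,r\}$. For a chosen set of parameters, the Fisher score and kernel are

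$$U_x=\nabla\log Q(x),\qquad K(x,x')=U_x^TI^{+}U_{x'},\qquad I=E_Q\,U_XU_X^T,$$

where $I^+$ is the pseudoinverse and $U_x=0$ if $Q(x)=0$. We differentiate with respect to probabilities as free weights. Renormalizing the model would only shift the scores by constants, and the constant function already lies in the span of the scores that we use.

A linear function of $U_x$ has the form $v(x)/Q(x)$, with $v$ in the span of the partial derivatives of $Q$. In view of (3), our task is to show that $M$ is close to this span. Sequences with $Q(x)=0$ add at most $\|P-Q\|$ to the error.

### 3.1 Sequences of variable length

The task is easy if the model is accurate on sequences much longer than those being classified. In this subsection only, the length $L$ is random and independent of the labeled process, and the model is conditioned on $L$.

**Theorem 1** *Suppose that the process is stationary given each value of $S$. Let $Q$ be a time-homogeneous HMM and $\varepsilon=E_L\|P^L-Q^L\|$. For all integers $m,n\ge1$, some linear classifier in the scores of the initial distribution has excess error at most*

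$$\Pr(L>n)+m^{-1/2}+2\varepsilon/\Pr(L\ge mn).$$

*Proof.* Let the test $g$ on $\Sigma^n$ annihilate each $Q^n(\cdot\mid Z_1=i)$, and let $\bar g$ be its average over $m$ consecutive blocks. Under $Q$ the block values are martingale differences, so $E_Q|\bar g|\le m^{-1/2}$. Stationarity gives

$$g(M)=E[S\bar g]\le m^{-1/2}+\|P^{mn}-Q^{mn}\|.$$

The last norm is at most $\varepsilon/\Pr(L\ge mn)$, because it is nondecreasing in the length. By duality, $M$ is within the resulting bound of some $\sum_ic_iQ^n(\cdot\mid Z_1=i)$. Taking marginals shows that the same coefficients work at all shorter lengths. Now apply (3). ∎

For unbounded lengths, an exact fit therefore gives an excess error arbitrarily close to zero. However, the rate depends on rare long sequences, and the bound is vacuous when all sequences have the same length.

### 3.2 The scores of one transition

From now on the length $n\ge2$ is fixed, and the transitions and emissions of $Q$ may depend on position. Let $h=\lfloor n/2\rfloor$, and let $T$ be the transition matrix from $Z_h$ to $Z_{h+1}$. In terms of the forward and backward probabilities,

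$$Q(x)=\sum_{i,j}\alpha_i(x_{\le h})\,T_{ij}\,\beta_j(x_{>h}),\qquad U_{x,ij}=\frac{\alpha_i(x_{\le h})\,\beta_j(x_{>h})}{Q(x)}.\tag{4}$$

We use these $r^2$ scores, which take one forward–backward pass to compute. If the model was fitted with tied transitions, we differentiate only the copy at position $h$.

Let $\mathcal A$ and $\mathcal B$ be the spans of the $\alpha_i$ and of the $\beta_j$. The span of the partial derivatives is $\mathcal A\otimes\mathcal B$.

## 4 Kernels from accurate models

We bound the average distance of the individual sources from this span,

$$\Delta=E_\theta\operatorname{dist}(P_\theta^n,\mathcal A\otimes\mathcal B).$$

This quantity does not involve the label. Since $\operatorname{dist}(M,\mathcal A\otimes\mathcal B)\le\Delta$, it controls all labelings of the sources at once.

To see why $\Delta$ might be small, take i.i.d. sources and even $n$. Apply a test $g$ that annihilates $\mathcal A$ to both halves of the sequence. The product of the two values has mean zero under $Q$, whereas under $P$ its mean is an average of squares. Hence

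$$E_\theta\,g(P_\theta^h)^2\le\|P-Q\|.\tag{5}$$

Treating two halves as independent views is a familiar device [14]. It does not suffice here, because the test that separates $P_\theta^h$ from $\mathcal A$ depends on $\theta$, and there are exponentially many directions to test. We must first confine the sources to a common space of small dimension. Building that space by repeated doubling of the length loses a factor $r^{O(\log n)}$. We instead use a telescoping identity in which all first-order errors cancel. The error at each length is then bounded by a fixed small term plus a multiple of the *square* of the earlier errors, so it does not accumulate.

Dependence creates a second obstacle: the two views need a gap between them, and they no longer fit into the sequence. We overcome this by analytic continuation in the probability that a segment is observed.

**Theorem 2** *Let the sources have memory $\tau$, and let $Q$ be any HMM with $r$ states. Put $\varepsilon=\|P-Q\|$ and $\bar\varepsilon=\varepsilon+e^{-\sqrt{n/\tau}}$. Then:*

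*a) for any number of sources,* $\ \Delta\le C(nr)^C\,\bar\varepsilon^{\,c/(\tau\log|\Sigma|)}$;

*b) for any number of i.i.d. sources and even $n$,* $\ \Delta\le C(nr)^C\,|\Sigma|\sqrt\varepsilon$;

*c) for at most $k$ sources,* $\ \Delta\le C\,r\,k^{3/2}\,\bar\varepsilon^{\,c}$.

The proof is in Appendix A. Its consequences for classification are as follows.

**Corollary 3** *In the setting of Theorem 2:*

*a) some linear classifier in the scores (4) has excess error at most $\Delta+\varepsilon$;*

*b) from $N$ labeled examples, $N$ linear programs and one weighted least squares fit yield a rule $\operatorname{sign}\sum_t\lambda_tS_tK(X_t,x)$, with real $\lambda_t$, whose expected excess error is at most*

$$Cr\big(N^{-1/2}+\sqrt{\Delta+\varepsilon}\,\big)+N\varepsilon;$$

*c) if $\Delta\le\delta^2$ with $0<\delta<1$, there are $r$ linear combinations of the scores, determined by $Q,\tau,\delta$ alone, on which empirical error minimization over linear classifiers has expected excess error at most*

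$$C\sqrt{r/N}+Cr^2(\delta+\bar\varepsilon)^c.$$

Part a) follows from (3), and the other parts are proved in Appendix B. The term $\sqrt{r/N}$ cannot be improved in general. If each of $r$ sources repeats its own symbol, then $P$ is an $r$-state HMM, and the standard lower bound for $r$ shattered points applies [7].

## 5 Examples

We first show that the kernel can succeed when no labeling of the fitted components does. Let $r$ be odd, $n=2r-1$ and $b=1/(4rn)$. For $z\in[-1,1]$, consider i.i.d. signs with mean $bz$. In the data, $z$ is uniform on the zeros of the Chebyshev polynomial of degree $r+1$, and $S=\operatorname{sign}z$. In the model, $z$ is uniform on the zeros of the polynomial of degree $r$. This model is an HMM whose state never changes.

Both sets of zeros give quadrature rules for the arcsine law that are exact through degree $n$, so $P=Q$. Each fitted component $Q_i$ satisfies $|2^nQ_i(x)-1|\le2nb$. For any labels $s_i=\pm1$, the sum $2^n\sum_is_iQ_i(x)$ is therefore within $1/2$ of the odd integer $\sum_is_i$. The model's decision is constant and has error $1/2$. On the other hand, $E|z|\ge Ez^2=1/2$, so predicting the first symbol has error at most $1/2-b/4$. Every labeling of the components thus has excess error at least $1/(16n^2)$. By Theorem 2c), a linear classifier in the scores has excess error at most $Cn^{5/2}e^{-c\sqrt n}$.

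The remaining examples concern the hypotheses. In each, $Q$ is the uniform one-state model and the classes are balanced. The score (4) is then constant, and any classifier based on it has error $1/2$.

*Stationarity is needed.* Let $X$ be a uniform sign vector and $S=X_1X_n$. This is a mixture of four product laws, $P=Q$, and the Bayes error is zero.

*Short memory is needed.* Draw a uniform word of $n$ signs whose product is $S$, and repeat it periodically. Both classes are stationary. Again $P=Q$ and the Bayes error is zero.

*The bound must depend on the alphabet or on the number of sources.* We use Shamir's secret sharing scheme [13]. Let $\theta$ be a uniform polynomial of degree less than $n$ over $\mathbb F_q$, where $q$ is a large power of two, and let $S$ be a balanced function of $\theta$. The symbols are independent pairs $(a,\theta(a))$ with $a$ uniform. Given $n$ distinct values of $a$, the values $\theta(a)$ are uniform and determine $\theta$. Both $\varepsilon$ and the Bayes error are thus at most $n^2/q$. This rules out a bound $C(nr)^C\bar\varepsilon^{\,c}$ with absolute constants.

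## 6 Discussion

For mixtures of short-memory stationary sources, a sufficiently accurate HMM yields good discriminative features even when its hidden states have no relation to the classes. Its derivatives approximately span the true sources, so one kernel serves every label that depends on the source.

Theorem 2 also says something about the data. By Carathéodory's theorem, $P$ and $M$ are each reproduced to within $2\Delta$ by a single mixture of at most $2r^2+2$ of the sources. This is an approximate analogue of flat extension theorems for moment matrices [4], with no condition number. Related product structure has been found in matrix product states that have low rank in every ordering of the sites [17]. The approximate results there concern a fixed tensor or well-conditioned tensors.

There are three main limitations. The exponents from our proof are poor, so the required accuracy is polynomial but impractical. We assume that an accurate model is given and do not address the cost of fitting it. Finally, we do not know whether Theorem 2 holds for scores tied across all positions.

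## A Proof of Theorem 2

We first confine the sources to a common subspace of small dimension (A.2). We then show that a signed combination of few sources that is small at one length stays small at a greater length (A.3). Together these facts place the sources near $\mathcal A\otimes\mathcal B$ (A.4).

### A.1 Preliminaries

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. With the Hahn–Banach theorem, it gives a projection $\Pi$ of norm at most $d$ onto any subspace $V$ of dimension at most $d$. An operator on $\ell^1$ keeps its norm when tensored with the identity on further coordinates $Y$. Hence

$$\|(1-\Pi)F\|\le(d+1)\operatorname{dist}(F,V\otimes\mathbb R^Y).\tag{6}$$

**Lemma 4** *Suppose that $E_\theta|g(F_\theta)|\le w$ for every test $g$ annihilating $V$. For any subspace $W$ of dimension at most $d$, there are numbers $\xi(\theta)\ge0$ with $E_\theta\xi\le dw$ and*

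$$\operatorname{dist}(F_\theta,V)\le\xi(\theta)+(d+1)\operatorname{dist}(F_\theta,W).$$

*Proof.* Apply Auerbach's lemma to the image of $W$ in the quotient by $V$, and extend the coordinate functionals. This gives at most $d$ tests $g_i$ annihilating $V$ such that $\operatorname{dist}(v,V)\le\sum_i|g_i(v)|$ for all $v\in W$. Take $v$ nearest to $F_\theta$, and set $\xi(\theta)=\sum_i|g_i(F_\theta)|$. ∎

**Lemma 5** *Let $p$ have memory $\tau$, and let $V$ be a space of functions of the symbols in an interval $A$. For intervals $J\supseteq A$, consider $\operatorname{dist}(p_J,V\otimes\mathbb R^{\Sigma^{J\setminus A}})$. Shrinking $J$ does not increase this distance. If $J$ extends at least $s$ positions beyond $A$ on one side, any further extension on that side increases it by at most $\mu_s$.*

*Proof.* Marginalization is a contraction that respects these subspaces. So is the operation that appends new symbols according to their conditional law given the outermost $s$ symbols of $J$. By (2), the latter operation maps $p_J$ to within $\mu_s$ of the correct law. ∎

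### A.2 A common subspace for the sources

**Lemma 6** *Let $s\ge0$ and $t_0\ge1$ be integers with $\ell=n-2(t_0+2s)\ge0$, and put $w=\sqrt{\varepsilon+\mu_\ell}$. For every $t\le2t_0$ there is a subspace $W$ of dimension at most $r^4$ such that*

$$E_\theta\operatorname{dist}(P_\theta^t,W)\le C(nr)^C\big(|\Sigma|^{5s+1}w+\mu_s\big).\tag{7}$$

*For i.i.d. sources, $\mu_\ell$ and $\mu_s$ may be replaced by zero.*

*Proof.* For $1\le t\le t_0$, let $V_t\subseteq\mathbb R^{\Sigma^t}$ be the span of the $r^2$ functions

$$x\mapsto Q(X_{s+1}\cdots X_{s+t}=x,\ Z_{s+t}=j\mid Z_{s+1}=i).$$

Put

$$V_t^+=\mathbb R^{\Sigma^s}\otimes V_t\otimes\mathbb R^{\Sigma^s},\qquad e_t(\theta)=\operatorname{dist}(P_\theta^{t+2s},V_t^+)\le1.$$

When all other symbols are fixed, $Q$ belongs to $V_t^+$ as a function of its first $t+2s$ symbols. Apply a test $g$ annihilating $V_t^+$ to the first and to the last $t+2s$ symbols. As in (5), now using (1), we get $E_\theta\,g(P_\theta^{t+2s})^2\le w^2$. So Lemma 4 applies with $V=V_t^+$.

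For $t\le3s+1$, take $W$ in that lemma to be the whole space. This gives

$$e_t\le\xi_t,\qquad E_\theta\,\xi_t\le|\Sigma|^{5s+1}w.\tag{8}$$

Now let $3s+1<t\le t_0$. Fix $\theta$, and write

$$p=P_\theta^{t+2s},\qquad e_*=\max_{u\le3s+1}e_u,\qquad e_{<t}=\max_{u<t}e_u,\qquad\rho=r^2+1.$$

Fix, independently of $\theta$, a projection of norm at most $r^2$ onto each $V_u$. For an interval $A$, let $\Pi_A$ apply the projection onto $V_{|A|}$ to the coordinates in $A$, with $\Pi_\emptyset=1$. Stationarity, Lemma 5 and (6) give

$$\|(1-\Pi_A)p\|\le\rho\,(e_{|A|}+2\mu_s).\tag{9}$$

*Errors on separated intervals multiply.* Split the positions into consecutive intervals $A,B,D$, where $|B|\ge3s$ and $|A|,|D|<t$. We claim that

$$\|(1-\Pi_A)(1-\Pi_D)p\|\le\rho^2\,(e_{<t}^2+3\mu_s).\tag{10}$$

We may assume that $A$ and $D$ are nonempty. Let $B'$ and $B''$ be the first and last $s$ positions of $B$. Two applications of (2) show that $p$ is within $2\mu_s$ of $\tilde p=p_B\,p_{A|B'}\,p_{D|B''}$. Define

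$$a(y)=\|(1-\Pi_A)\,p_{A|B'=y}\|,\qquad b(y)=\|(1-\Pi_D)\,p_{D|B''=y}\|.$$

Then $\|(1-\Pi_A)(1-\Pi_D)\tilde p\|=E_p[a(X_{B'})\,b(X_{B''})]$. Both functions take values in $[0,\rho]$, and $B'$ and $B''$ are separated by at least $s$ positions. By (1), the expectation is at most $(Ea)(Eb)+\rho^2\mu_s$. Finally, $Ea=\|(1-\Pi_A)p_{AB'}\|\le\rho\,e_{|A|}$ by (6) and marginalization, and likewise $Eb\le\rho\,e_{|D|}$. This proves (10).

*First-order errors cancel.* Let $m=t-s$. For $0\le i\le m$, put

$$L_i=\Pi_{[1,i]},\qquad R_i=\Pi_{(i+3s,\,t+2s]},\qquad\bar L_i=1-L_i,\qquad\bar R_i=1-R_i.$$

Since $\bar L_0=\bar R_m=0$, expanding the products gives

$$\sum_{i=0}^{m-1}L_iR_{i+1}-\sum_{i=1}^{m-1}L_iR_i=1+\sum_{i=0}^{m-1}\bar L_i\bar R_{i+1}-\sum_{i=1}^{m-1}\bar L_i\bar R_i.\tag{11}$$

The left side has the form of the tangent space projector for tensor trains [10]. Our projections need be neither orthogonal nor nested.

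Apply (11) to $p$. Every interval that occurs has length at most $m-1<t$, so (10) bounds each product on the right. Each product on the left leaves a middle interval $B$ of length $3s$ or $3s+1$ untouched. By (9), inserting $\Pi_B$ changes that term by at most $\rho^3(e_*+2\mu_s)$. The term then lies in a space of dimension at most $r^6$ that does not depend on $\theta$. Let $W_t$ be the sum of these spaces. We have shown that

$$\dim W_t\le2nr^6,\qquad\operatorname{dist}(p,W_t)\le2n\rho^3\,(e_{<t}^2+e_*+5\mu_s).$$

With $H=10n\rho^3(2nr^6+1)$, Lemma 4 yields

$$e_t\le\xi_t+H\,(e_{<t}^2+e_*+\mu_s),\qquad E_\theta\,\xi_t\le2nr^6w.\tag{12}$$

*Solving the recursion.* Put $\zeta(\theta)=(H+1)\big(\mu_s+\sum_{t\le t_0}\xi_t(\theta)\big)$ and $e_{<1}=0$. By (8) and (12),

$$e_t\le\zeta+He_{<t}^2\qquad(1\le t\le t_0).$$

If $\zeta\le1/(4H)$, induction gives $e_t\le2\zeta$ for all $t$. Otherwise $e_t\le1<4H\zeta$. In both cases $\max_te_t\le4H\zeta$, so $E_\theta\max_te_t$ is bounded by the right side of (7).

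Finally, split an interval of length $t\le2t_0$ into two intervals $A,D$ of length at most $t_0$. The argument for (9) applies equally to $P_\theta^t$, and gives

$$\|P_\theta^t-\Pi_A\Pi_DP_\theta^t\|\le\rho^2\big(\max_ue_u+2\mu_s\big).$$

Take $W$ to be the range of $\Pi_A\Pi_D$. ∎

### A.3 From shorter sequences to longer ones

The next lemma says that random erasures cannot hide a short signed combination of product distributions. For point masses, with or without bit-flip noise, bounds of this type underlie population recovery [11, 6]. The use of complex analysis to undo erasures comes from [11].

**Lemma 7** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $p_1,\dots,p_k$ be product distributions on a finite product space, and let $u=\sum_j\nu_jp_j$ with $\nu\in\mathbb R^k$. Let $A$ contain each coordinate independently with probability $1/16$, and let $u_A$ be the marginal of $u$ on $A$. Then*

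$$\|u\|\le k\,\|\nu\|^{1-c_0}\big(E_A\|u_A\|\big)^{c_0}.$$

*Proof.* Normalize $\|\nu\|=1$ and put $\delta=E_A\|u_A\|$. Fix $i$, draw $X\sim p_i$, and define

$$f_{jt}=\frac{p_{jt}(X_t)}{p_{it}(X_t)}-1,\qquad F(z)=\sum_j\nu_j\prod_t(1+zf_{jt}).$$

Here $f_{jt}\ge-1$ and $Ef_{jt}\le0$. For $z\in[0,1/16]$, the value $F(z)$ is the average of $u_A(X_A)/p_{i,A}(X_A)$ over sets $A$ that contain each coordinate with probability $z$. Since $\|u_A\|$ increases with $A$, we have $E|F(z)|\le\delta$ on this segment.

Next let $z=a+b\sqrt{-1}$ lie in the triangle $\Omega=\{0\le a\le1.1,\ |b|\le a/8\}$. For $f\ge-1$, put $y=af\ge-1.1$. Then

$$|1+zf|^2\le(1+y)^2+y^2/64\le(1+y/2)^4.$$

The second inequality holds because $(1+y/2)^4-(1+y)^2=y^2(\frac12+\frac y2+\frac{y^2}{16})$, and the last factor exceeds $1/64$ for $y\ge-1.1$. It follows that $E|1+zf_{jt}|^{1/2}\le1+aEf_{jt}/2\le1$. By independence,

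$$E|F(z)|^{1/2}\le\sum_j|\nu_j|^{1/2}\le\sqrt k\qquad(z\in\Omega).$$

Remove the segment $[0,1/16]$ from the interior of $\Omega$. Let $\omega$ be the harmonic measure of the resulting domain at the point $1$, and let $\lambda\in(0,1)$ be its mass on the segment. Since $\log|F|$ is subharmonic, $\log|F(1)|\le\int\log|F|\,d\omega$ (see [12]). Write $\omega_1$ and $\omega_2$ for the normalized restrictions of $\omega$ to the segment and to the rest of the boundary. Jensen's inequality gives

$$|F(1)|^{1/2}\le\Big(\int|F|^{1/2}d\omega_1\Big)^{\lambda}\Big(\int|F|^{1/2}d\omega_2\Big)^{1-\lambda}.$$

Taking expectations and using Hölder's inequality,

$$\sum_x\sqrt{p_i(x)|u(x)|}=E|F(1)|^{1/2}\le\sqrt k\,\delta^{\lambda/2}.$$

This holds for every $i$. Sum the pointwise inequality $|u|\le\sum_i\sqrt{|\nu_i|\,p_i\,|u|}$ over $x$ to obtain $\|u\|\le k\delta^{\lambda/2}$. ∎

**Lemma 8** *Let $p_1,\dots,p_k$ be sources with memory $\tau$, and let $u=\sum_j\nu_jp_j$ with $\|\nu\|\le1$. For every $m\ge1$,*

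$$\|u^{4m}\|\le Ck\big(\|u^m\|+e^{-\sqrt{m/\tau}}\big)^c.$$

*Proof.* Put $R=\sqrt{m/\tau}$. We may assume that $R\ge96$, since $\|u^{4m}\|\le1$. Let $\ell=\lceil R\tau\rceil$ and $J=\lceil m/(16\ell)\rceil$. Then $\mu_\ell\le2e^{-R}$ and $3\le R/32\le J\le R/16+1$.

Lay out consecutive intervals $B_0,I_1,B_1,\dots,I_J,B_J$ with $|B_i|=\ell$ and $|I_i|=63\ell$. Their total length is at least $4m$. By $J$ applications of (2), the law of each source $p$ on these intervals is within $J\mu_\ell$ of

$$\hat p=p_{B_0}\prod_{i=1}^Jp_{I_iB_i|B_{i-1}}.$$

Under $\hat p$, the segments $I_i$ are independent given the symbols $y$ on $B=\bigcup_iB_i$. For each $y$, apply Lemma 7 with these segments as coordinates and with coefficients $\nu_j\hat p_j(y)$. Sum over $y$ using Hölder's inequality and $\sum_{y,j}|\nu_j|\hat p_j(y)\le1$. Returning to the original laws, we obtain

$$\|u^{4m}\|\le J\mu_\ell+k\big(E_A\|u_{B\cup A}\|+J\mu_\ell\big)^{c_0},\tag{13}$$

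where $A$ includes each segment $I_i$ independently with probability $1/16$.

By Hoeffding's inequality, $A$ includes at most $J/8$ segments, except with probability $e^{-J/128}$. For such an $A$, shorten every omitted segment to length $\ell$. The retained intervals then fit into a window of length

$$(2J+1+63J/8)\,\ell\le16(J-1)\,\ell\le m.$$

Both before and after the shortening, (1) shows that the joint law of the maximal retained intervals is within $J\mu_\ell$ of the product of their laws. By stationarity the two products coincide. Hence $\|u_{B\cup A}\|\le\|u^m\|+2J\mu_\ell$. Substituting in (13),

$$\|u^{4m}\|\le J\mu_\ell+k\big(\|u^m\|+3J\mu_\ell+e^{-J/128}\big)^{c_0}.$$

Both $J\mu_\ell$ and $e^{-J/128}$ are at most $Ce^{-cR}$, which proves the lemma. ∎

### A.4 From a common subspace to the Fisher scores

**Lemma 9** *Let $n\ge60$ and $0\le s\le n/40$. Suppose that $E_\theta\operatorname{dist}(P_\theta^{\lceil n/2\rceil+s},W)\le\delta$ for a subspace $W$ of dimension at most $d$, where $d\ge1$. Then*

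$$\Delta\le Cr\big(d^{3/2}(\bar\varepsilon+\delta)^c+\mu_s\big).$$

*Proof.* As $\Delta\le1$, we may assume that $\bar\varepsilon+\delta\le1$. Put $t=h+s$ and $m=\lceil n/4\rceil$, so that $m\le t\le4m$. After marginalizing $W$ if necessary, the hypothesis holds at length $t$.

Let the test $g$ annihilate $\mathcal A\otimes\mathbb R^{\Sigma^s}$, and write $g_\theta=g(P_\theta^t)$. Under $Q$, the product of $g$ on the first $t$ symbols with any test on the last $m$ symbols has mean zero. These blocks are separated by at least $n/5$ positions, so

$$\|E_\theta\,g_\theta P_\theta^m\|\le\varepsilon+\mu_{n/5}\le C\bar\varepsilon.\tag{14}$$

Let $v_\theta\in W$ be nearest to $P_\theta^t$. By Carathéodory's theorem, the mean of the vector $(g_\theta v_\theta,\ \|P_\theta^t-v_\theta\|)$ is a convex combination of its values at $d+2$ points $\theta_j$. Let $\pi_j$ be the weights, and put $u=\sum_j\pi_jg_{\theta_j}P_{\theta_j}$. Then

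$$\|E_\theta\,g_\theta P_\theta^t-u^t\|\le2\delta.$$

Taking marginals and using (14) gives $\|u^m\|\le C\bar\varepsilon+2\delta$. Also $e^{-\sqrt{m/\tau}}\le\bar\varepsilon^{1/2}$. By Lemma 8,

$$E_\theta\,g_\theta^2=g\big(E_\theta\,g_\theta P_\theta^t\big)\le\|u^t\|+2\delta\le Cd\,(\bar\varepsilon+\delta)^c.$$

This holds for every such $g$. Lemma 4 followed by Lemma 5 now gives

$$E_\theta\operatorname{dist}\big(P_\theta^n,\mathcal A\otimes\mathbb R^{\Sigma^{n-h}}\big)\le Cd^{3/2}(\bar\varepsilon+\delta)^c+\mu_s.$$

Reversing time and taking $t=n-h+s$ gives the same bound for $\mathbb R^{\Sigma^h}\otimes\mathcal B$.

To combine the two, let $\Pi$ be a projection onto $\mathcal A$ of norm at most $r$, and let $F_\theta\in\mathbb R^{\Sigma^h}\otimes\mathcal B$ be nearest to $P_\theta^n$. Then $\Pi F_\theta\in\mathcal A\otimes\mathcal B$, and by (6),

$$\|P_\theta^n-\Pi F_\theta\|\le(r+1)\operatorname{dist}\big(P_\theta^n,\mathcal A\otimes\mathbb R^{\Sigma^{n-h}}\big)+r\|P_\theta^n-F_\theta\|.$$

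Averaging over $\theta$ finishes the proof. ∎

*Proof of Theorem 2.* In parts a) and c) we may assume that $n\ge60$. Otherwise $\bar\varepsilon\ge e^{-8}$, and the claims follow from $\Delta\le1$.

For a), we may likewise assume that $\bar\varepsilon\le|\Sigma|^{-24}$. Set

$$s=\Big\lfloor\frac{\log(1/\bar\varepsilon)}{24\log|\Sigma|}\Big\rfloor\ge1,\qquad t_0=\lfloor n/3\rfloor-2s.$$

Since $\log(1/\bar\varepsilon)\le\sqrt n$, we have $s\le n/40$, and therefore $2t_0\ge\lceil n/2\rceil+s$. In Lemma 6, $\ell\ge n/3$, so $w\le C\bar\varepsilon^{1/2}$. Moreover,

$$|\Sigma|^{5s+1}\le|\Sigma|^{6s}\le\bar\varepsilon^{-1/4},\qquad\mu_s\le C\bar\varepsilon^{\,1/(24\tau\log|\Sigma|)}.$$

Thus Lemma 9 applies with $d=r^4$ and $\delta=C(nr)^C\bar\varepsilon^{\,1/(24\tau\log|\Sigma|)}$, and a) follows.

For b), use Lemma 6 with $s=0$, $t=t_0=n/2$ and $w=\sqrt\varepsilon$. By (5) and Lemma 4, the mean distance from $P_\theta^h$ to $\mathcal A$ is at most $C(nr)^C|\Sigma|\sqrt\varepsilon$. The same holds for $\mathcal B$. If $a\in\mathcal A$ and $b\in\mathcal B$ are nearest to $P_\theta^h$, then $\|a\|\le2$, and

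$$\|P_\theta^h\otimes P_\theta^h-a\otimes b\|\le\|P_\theta^h-a\|+2\|P_\theta^h-b\|.$$

For c), apply Lemma 9 with $W$ spanned by the $k$ sources, $\delta=0$ and $s=\lfloor n/40\rfloor$. Then $\mu_s\le C\bar\varepsilon$. ∎

## B Learning the classifier from labels

We use the standard fact that empirical means over a class of VC dimension at most $d$ deviate from their expectations by at most $C\sqrt{d/N}$, uniformly and in expectation. By the contraction principle, this remains true when the indicators are multiplied by a fixed function with values in $[0,1]$ (see [1]).

### B.1 Proof of Corollary 3b)

Replace the law of $X$ by $Q$, keeping the conditional mean $\eta$ of the label. This changes the expected excess error by at most $(N+1)\varepsilon/2\le N\varepsilon$. Put $d=r^2$ and $\delta=\Delta+\varepsilon$, and assume that $\delta\le1$. If $v\in\mathcal A\otimes\mathcal B$ is nearest to $M$, then $f^*=v/Q$ is linear in the scores, and

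$$E_Q|f^*-\eta|\le\|v-M\|+\|\eta(P-Q)\|\le\delta.$$

Since $f^*$ may take large values, we downweight influential examples by their $\ell^1$ sensitivities, a notion from [9]. Let $\|f\|_N=\frac1N\sum_t|f(X_t)|$, and define

$$F_t=\max\{f(X_t):\|f\|_N\le1\},\qquad\omega_t=(1+F_t/d)^{-1},$$

where $f$ ranges over linear functions of the scores. Each $F_t$ is the value of a linear program. Auerbach's lemma gives $\frac1N\sum_tF_t\le d$, and hence $\frac1N\sum_t\omega_t^{-1}\le2$.

Let $\hat f$ minimize $\sum_t\omega_t(f(X_t)-S_t)^2$. Since $K$ is the reproducing kernel of this function space in $L^2(Q)$, we can take $\hat f$ in the span of the functions $K(X_t,\cdot)$.

Condition on the $X_t$, and put $\hat\delta=\|f^*-\eta\|_N$. The vector $(\sqrt{\omega_t}\hat f(X_t))_t$ is the orthogonal projection of $(\sqrt{\omega_t}S_t)_t$ onto a space of dimension at most $d$. The coordinates of the latter vector are independent and have variance at most one. Therefore

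$$E\,\frac1N\sum_t\omega_t(\hat f-\eta)^2(X_t)\le\frac dN+\frac1N\sum_t\omega_t(f^*-\eta)^2(X_t)\le\frac dN+2d(1+\hat\delta)\hat\delta.$$

The last step uses $|f^*(X_t)|\le F_t(1+\hat\delta)$ and $\omega_tF_t\le d$. Apply the Cauchy–Schwarz inequality over $t$ and then over the sample, using $E\hat\delta\le\delta$. This gives

$$E\|\hat f-\eta\|_N\le\sqrt{2d/N}+\sqrt{8d\delta}.$$

The excess error is the mean of $|\eta|\,\mathbf 1\{\operatorname{sign}\hat f\ne\operatorname{sign}\eta\}$. Its empirical mean is at most $\|\hat f-\eta\|_N$, and the uniform deviation bound for halfspaces completes the proof. ∎

### B.2 Proof of Corollary 3c)

Let $\mathcal G$ be the set of all sources $p$ with memory $\tau$ for which $p^n$ is within $\delta$ of some $v_p\in\mathcal A\otimes\mathcal B$. This set depends only on $Q,\tau,\delta$. By Markov's inequality, $P_\theta\in\mathcal G$ with probability at least $1-\delta$.

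The marginal $a_p$ of $v_p$ on the first $h$ symbols belongs to $\mathcal A$. Choose at most $r$ sources $p_i\in\mathcal G$ whose vectors $a_{p_i}$ form a basis for the span of all the $a_p$, with at least half the supremum of the possible volumes. By Cramer's rule, each $a_p$ equals $\sum_ic_ia_{p_i}$ with $|c_i|\le2$. Hence

$$\Big\|p^h-\sum_ic_ip_i^h\Big\|\le(2r+1)\delta.$$

Divide by $2r+1$ and apply Lemma 8, noting that $4h\ge n$. It follows that $p^n$ is within $Cr^2(\delta+\bar\varepsilon)^c$ of the span of the $v_{p_i}$. Averaging over $\theta$ gives a bound of the same form for $M$. The required features are $v_{p_i}/Q$, and the claim follows from (3) and the uniform deviation bound with $d=r$. ∎
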